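\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\st}{\star}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{A short proof of posterior contraction in panel data models with randomly generated groups}
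\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Florens and Simoni (2025) state that, in a dynamic panel with an unknown number of latent groups, the posterior of the mixing measure contracts at rate $\sqrt{\log N/N}$ in Wasserstein distance. We give a short, self-contained derivation of this rate from one least squares regression and the empirical characteristic function of its residuals. It needs no entropy condition, no sieve and no rank condition, and it allows any fixed number of periods. Under their assumptions on the prior we obtain the rate at almost every true parameter. We obtain it at every true parameter for the standard priors they propose, and also for general priors if the penalty on the number of groups exceeds an explicit threshold. A counterexample shows that the statement is false without some qualification of this kind.
\end{abstract}

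\section{Introduction}

Workers, firms and countries that look alike in the data often behave differently. One way to account for this is to let each unit belong to one of finitely many unobserved groups. In a short panel the group of a given unit cannot be learned with certainty, but the distribution of the groups in the population can be learned from a large cross-section.

\citet{FS}, henceforth FS, study this problem in a Gaussian dynamic panel whose intercept and variance are group-specific. They use a mixture of finite mixtures (MFM) prior \citep{RG}, in which each additional group costs a factor $N^{-A}$ of prior probability, with $A>1$. Their main result is Theorem 5.4, whose static version is Theorem 5.3. It states that, with $N$ units and a fixed number $T$ of periods, the posterior of the conditional mixing measure contracts at rate $C_N\sqrt{\log N/N}$, where $C_N\to\infty$, under a condition on packing numbers.\footnote{Statement numbers refer to the October 2025 version of FS. We compare with the method described in its main text and have not consulted its online appendix. A revision dated December 2026 announces the same rate. We have not examined the asymptotic section of the revision, and our counterexample concerns the 2025 statements only.}

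This paper gives an elementary proof in three steps. First, the least squares fit and the empirical characteristic function of its residuals have Gaussian error tails, uniformly over the whole parameter space. Second, a change of measure transfers this accuracy to the posterior. Third, a Taylor expansion converts it into a Wasserstein bound whenever the number of groups is not overestimated. The packing condition disappears and $C_N$ becomes a constant.

The theorem of FS needs one correction. Their assumptions bound prior probabilities near the truth only from below, by arbitrary powers, and then $A>1$ does not prevent overestimation at every true parameter (Proposition \ref{prop:counter}). We prove their conclusion in three cases: (a) with $A>1$, at almost every true parameter; (b) with $A>1$, at every true parameter, for the standard priors they propose; (c) at every true parameter, for general priors, when $A$ exceeds an explicit threshold. Cases (a) and (c) take a few lines each, and case (b) takes one volume computation.

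Section \ref{s:model} presents the model and an identification inequality, and Section \ref{s:prior} the prior. Section \ref{s:theory} states the asymptotic results and the counterexample. Section \ref{s:concl} concludes. All proofs are in the Appendix.

\subsection{Related literature}

Grouped heterogeneity in panels is studied by \citet{BM} among many others, but the work closest to ours concerns Bayesian mixtures. \citet{Nguyen} derives Wasserstein contraction from tests built on packings of Wasserstein shells, a Hellinger information function, and two moments of the log-likelihood ratio. \citet{GHN} use this framework to obtain the rate $\sqrt{\log N/N}$ for MFM priors with \textit{i.i.d.} data, and FS extend the framework to panels. \citet{OL} treat Gaussian location mixtures with a sample-size dependent prior on the number of components. They require a sufficiently large penalty, and our case (c) is the counterpart of their Theorem 2.1.

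Our ingredients have known antecedents. The change of measure is in the manner of \citet{LeCam}, and its consequence for sets of small prior mass is a variant of \citet[Lemma 1]{GvdV}. Replacing entropy bounds by the concentration of an estimator is an idea of \citet{GN}; for mixtures, \citet{OL} rely on moment estimators. Our linear independence argument follows \citet{Teicher} and \citet{YS}. The passage from linear independence to an inverse inequality is that of \citet{Chen} and \citet{HN}, and \citet{WMN} develop it for distances defined by test functions. Almost-everywhere consistency for the number of components is proved through Doob's theorem by \citet{Nobile} and \citet{Miller}. Controlling overfitted models by their prior mass near the true density is the strategy of \citet{CR}, \citet{RM} and \citet{Ascolani}.

We add the reduction by least squares, which handles the lagged outcome, unbounded slopes and collinear covariates together. We also add a volume bound that uses only first derivatives and suffices for $A>1$, and the counterexample. No result of the papers above is used in the proofs.

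\paragraph{Notation.} We write $[n]:=\{1,\ldots,n\}$, and $|\cdot|$ is the Euclidean norm of a vector or matrix. The average over $i\in[N]$ is $\EE_N$, and $\|u\|_N:=(\EE_N|u_i|^2)^{1/2}$ for an array $u=(u_i)_{i\in[N]}$. The norm of the complex space $L^2([0,1]^T)$ is $\|\cdot\|_2$. We set $\TV(P,Q):=\sup_F|P(F)-Q(F)|$, and $\KL$ is the Kullback-Leibler divergence. Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ never depend on $N$, and $N$ is taken large when needed.

\section{The model}\label{s:model}

For $i\in[N]$ and $t\in[T]$, with $T\geq1$ and the lag $h\geq0$ fixed, let
\begin{equation}\label{eq:model}
y_{i,t}=\gamma y_{i,t-1}+\beta'z_{i,t-h}+\alpha_i+\sigma_i\varepsilon_{i,t},\qquad
(\alpha_i,\sigma_i^2)\sim\sum_{j=1}^Kw_j\delta_{\theta_j},
\end{equation}
where $\varepsilon_{i,t}\sim\mathcal N(0,1)$, $|\gamma|<1$, $\beta\in\RR^p$, and the atoms $\theta_j=(\theta_{j,\alpha},\theta_{j,\sigma^2})$ lie in $\Theta:=[-L,L]\times[\underline\sigma^2,\overline\sigma^2]$ with $\underline\sigma^2>0$. The parameter is $\zeta:=(\gamma,\beta,\btheta,\bw,K)$. The true value $\zeta^\st$ has $K^\st$ distinct atoms with positive weights, and a star marks any quantity evaluated at $\zeta^\st$. In the static model $\gamma$ is fixed at zero.

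Let $\bz_i$ be the $T\times p$ matrix with rows $z_{i,t-h}'$, and let $x_i:=(y_{i,0},\bz_i)$. As in the likelihood of FS, we condition on the design $(x_i)_{i\geq1}$, and given the design the pairs $(\alpha_i,\sigma_i^2)$ and the errors $\varepsilon_{i,t}$ are mutually independent with the laws above. We require only that
\begin{equation}\label{eq:design}
\sup_N\|x\|_N<\infty .
\end{equation}
This holds almost surely for \textit{i.i.d.} units with finite second moments, a moment condition that we take to be implicit in FS.

\subsection{The likelihood}

Let $\Gamma$ be the lower triangular $T\times T$ matrix with entries $\gamma^{t-s}$ for $t\geq s$, and let $\iota:=(1,\ldots,1)'$ and $e_1:=(1,0,\ldots,0)'$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded uniformly in $|\gamma|<1$. Solving \eqref{eq:model} shows that $\by_i:=(y_{i,1},\ldots,y_{i,T})'$ has law $\sum_jw_j\mathcal N(B_j(x_i),\Sigma_j)$, where
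\[
B_j(x_i):=\Gamma(\gamma y_{i,0}e_1+\bz_i\beta+\theta_{j,\alpha}\iota),\qquad \Sigma_j:=\theta_{j,\sigma^2}\Gamma\Gamma' .
\]
We write $P_\zeta$ and $\EE_\zeta$ for the law and expectation of $\by:=(\by_i)_{i\in[N]}$, and $P^\st$, $\EE^\st$ at the truth. The conditional mixing measure of FS, and their loss, are
\[
\mfm_i:=\sum_{j=1}^Kw_j\delta_{(B_j(x_i),\theta_{j,\sigma^2})},\qquad
\overline W_N(\zeta):=\EE_N[W_1(\mfm_i,\mfm_i^\st)].
\]
Here $W_1$ is the Wasserstein distance of order one for the cost $|a-\wt a|+|\sigma^2-\wt\sigma^2|$ on $\RR^T\times\RR$. Another norm would change only the constants.

Put $\bar\alpha:=\sum_jw_j\theta_{j,\alpha}$, and split $B_j(x_i)=\mu_i(\zeta)+a_j$ with
\begin{equation}\label{eq:split}
\mu_i(\zeta):=\Gamma(\gamma y_{i,0}e_1+\bz_i\beta+\bar\alpha\iota),\qquad a_j:=(\theta_{j,\alpha}-\bar\alpha)\Gamma\iota .
\end{equation}
The model is then an ordinary multivariate linear regression. The mean $\mu_i(\zeta)$ is an affine function of $x_i$. Under $P_\zeta$ the errors $\xi_i:=\by_i-\mu_i(\zeta)$ are centered and \textit{i.i.d.}, with characteristic function
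\[
\psi_\zeta:=\sum_{j=1}^Kw_j\phi_{\tau_j},\qquad \tau_j:=(a_j,\Sigma_j),\qquad \phi_{(a,\Sigma)}(s):=e^{\ii s'a-s'\Sigma s/2}.
\]
We set $|\tau|:=|a|+|\Sigma|$. The $\tau_j$ stay in a fixed bounded set. The first entries of $a_j$ and $\Sigma_j$ are $\theta_{j,\alpha}-\bar\alpha$ and $\theta_{j,\sigma^2}$, so the $\tau_j^\st$ are distinct.

\subsection{Identification}

Given $b,r>0$, call $\zeta$ \emph{aligned} if $K\geq K^\st$ and, for every $j\in[K^\st]$, $w_j\geq b$ and $|\tau_j-\tau_j^\st|\leq r$.

\begin{prop}\label{prop:id}
For every $\overline K\geq K^\st$ there are $b,r,\delta_0>0$ such that $\zeta^\st$ is aligned and:
\begin{itemize}
\item[(i)] every $\zeta$ with $K\leq\overline K$ and $\|\psi_\zeta-\psi_{\zeta^\st}\|_2\leq\delta_0$ is aligned after its components are relabeled;
\item[(ii)] uniformly over aligned $\zeta$ and $\wt\zeta$,
\[
\sum_{j\leq K^\st}\big(|w_j-\wt w_j|+|\tau_j-\wt\tau_j|\big)\lesssim\Big\|\sum_{j\leq K^\st}\big(w_j\phi_{\tau_j}-\wt w_j\phi_{\wt\tau_j}\big)\Big\|_2 .
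\]
\end{itemize}
\end{prop}

\section{Prior distribution}\label{s:prior}

The prior $\Pi$ draws $K$ from a distribution that may depend on $N$. Given $K=k$, it draws $(\gamma,\beta,\btheta,\bw)$ from a distribution $\Pi_k$ that does not depend on $N$. The posterior is denoted by $\Pi(\cdot|\by)$. The following class is used in case (b) only.

\begin{defn}
The prior is \emph{regular} if, under each $\Pi_k$, the variables $\gamma,\beta,\theta_1,\ldots,\theta_k,\bw$ are independent and:
\begin{itemize}
\item[(i)] $\bw$ is Dirichlet$(v,\ldots,v)$, where $v>0$ may depend on $k$;
\item[(ii)] the atoms have a common density on $\Theta$, bounded above and away from zero;
\item[(iii)] $\beta$ has a bounded, positive, continuous density, and $|\beta|$ has a finite exponential moment of some order;
\item[(iv)] in the dynamic model, $\gamma$ has a positive continuous density on $(-1,1)$.
\end{itemize}
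\end{defn}

For given hyperparameters, on which the theorems of FS condition, this covers their static and dynamic MFM weights, their uniform and truncated Normal-inverse Gamma atoms, their Gaussian prior on $\beta$ and their truncated Gaussian prior on $\gamma$.

\section{Theoretical validation}\label{s:theory}

\subsection{Assumptions and preliminary results}

\begin{assum}\label{ass}
There are positive constants $\lambda,A,c_3,c$ such that:
\begin{itemize}
\item[(i)] $\Pi_{K^\st}(|\zeta-\zeta^\st|\leq\epsilon)\gtrsim\epsilon^\lambda$ for $0<\epsilon\leq1$;
\item[(ii)] $\Pi(K=k+1)\leq c_3N^{-A}\,\Pi(K=k)$ for all $k$ and $N$;
\item[(iii)] $\pi_N:=\Pi(K=K^\st)\gtrsim N^{-c}$.
\end{itemize}
\end{assum}

These conditions follow from those of FS. Parts (i), (ii), (iv) and (v) of their Assumption 5.1 give (i) with $\lambda=c_0+c_1+c_2+p$ in their notation. Part (iii) of that assumption is (ii), and hypothesis (iii) of their Theorem 5.4 gives (iii). Here we read their lower bounds as holding for small radii and up to constants, the one for $\beta$ as $\Pi(|\beta-\beta^\st|\leq\epsilon)\gtrsim\epsilon^p$, and we let the exponent in their bound $\Pi(K=k)\gtrsim N^{-c}$ depend on $k$. Some such reading is necessary, since no prior satisfies the bounds for all radii, or (ii) together with a common $c$.

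Let $\wh\mu_i$ be the fitted values of the least squares regression of $\by_i$ on a constant and all the entries of $x_i$. Define
\[
\wh\psi(s):=\EE_N\big[e^{\ii s'(\by_i-\wh\mu_i)}\big],\qquad
\wh d(\zeta):=\|\wh\mu-\mu(\zeta)\|_N+\|\wh\psi-\psi_\zeta\|_2 ,
\]
and let $d_N(\zeta):=\|\mu(\zeta)-\mu(\zeta^\st)\|_N+\|\psi_\zeta-\psi_{\zeta^\st}\|_2$.

\begin{prop}\label{prop:est}
(i) There are $\kappa_0,\kappa_1>0$, depending only on $T$, $p$ and $\Theta$, such that $P_\zeta(\wh d(\zeta)>t)\leq\kappa_0e^{-\kappa_1Nt^2}$ for all $N$, all $\zeta$ and all $t>0$.

(ii) Under Assumption \ref{ass}, let $\delta_N:=M_0\sqrt{\log N/N}$ with $\kappa_1M_0^2>c+\lambda/2$. Then $\EE^\st\Pi(d_N(\zeta)>2\delta_N|\by)\to0$.
\end{prop}

The next result corresponds to Theorem 5.1 of FS.

\begin{thm}\label{thm:K}
Let Assumption \ref{ass} hold, together with one of the following:
\begin{itemize}
\item[(a)] $A>1$ and $\zeta^\st$ lies outside a $\Pi_{K^\st}$-null set determined by the prior, the design and $K^\st$;
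\item[(b)] $A>1$ and the prior is regular;
\item[(c)] $A>\lambda/2$.
\end{itemize}
Then $\EE^\st\Pi(K>K^\st|\by)\to0$.
\end{thm}

\subsection{Posterior consistency in the static and dynamic cases}

\begin{thm}\label{thm:main}
In the static or the dynamic model, let Assumption \ref{ass} hold. There is a constant $M$ such that
\begin{equation}\label{eq:main1}
\EE^\st\Pi\Big(K\leq K^\st,\ \overline W_N(\zeta)>M\sqrt{\log N/N}\,\Big|\,\by\Big)\to0 .
\end{equation}
If moreover (a), (b) or (c) of Theorem \ref{thm:K} holds, then
\begin{equation}\label{eq:main2}
\EE^\st\Pi\Big(K=K^\st,\ \overline W_N(\zeta)\leq M\sqrt{\log N/N}\,\Big|\,\by\Big)\to1 .
\end{equation}
\end{thm}

By Markov's inequality, \eqref{eq:main2} implies that $\Pi(\overline W_N(\zeta)\geq C_N\sqrt{\log N/N}\,|\by)\to0$ in $P^\st$-probability for every $C_N\to\infty$. This is the conclusion of Theorems 5.3 and 5.4 of FS. A rank condition is needed only to separate the structural parameters.

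\begin{cor}\label{cor}
Under the conditions for \eqref{eq:main2}, suppose that $T\geq2$ and that the smallest eigenvalue of the sample covariance matrix of $(z_{i,1-h})_{i\in[N]}$ is bounded away from zero for large $N$. Then \eqref{eq:main2} holds with $\overline W_N(\zeta)$ replaced by the minimum of $|\zeta-\zeta^\st|$ over relabelings.
\end{cor}

\subsection{A counterexample}

The null set in (a) cannot be removed.

\begin{prop}\label{prop:counter}
Fix $T,p\geq1$, $A>1$ and a design satisfying \eqref{eq:design}. Let $\Theta=[-1,1]\times[1/2,3/2]$, $K^\st=1$, $\gamma^\st=0$, $\beta^\st=0$ and $\theta^\st_1=(0,1)$. There is a prior with bounded densities that satisfies Assumption \ref{ass} with this $A$ at every possible true value, and such that, along a subsequence of sample sizes,
\[
\EE^\st\Pi\big(\overline W_N(\zeta)\geq N^{-1/3}/2\,\big|\,\by\big)\to1
\qquad\text{and}\qquad \EE^\st\Pi(K=1|\by)\to0 .
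\]
\end{prop}

The prior has the product form used by FS and meets their Assumption 5.1 as read above. With an \textit{i.i.d.} standard normal design the data are stationary and ergodic. Their packing condition does not exclude the example. It makes no reference to the prior, and it holds when their sets $\mathcal G_N$ contain only the true measure.

\section{Conclusions}\label{s:concl}

After centering, the grouped dynamic panel is a linear regression with \textit{i.i.d.} errors whose tails are controlled uniformly in the number of groups. One estimator therefore does the work usually done by packings and local tests. Polynomial lower bounds on the prior suffice for the rate on the event $K\leq K^\st$. Excluding $K>K^\st$ at every true value requires more, and either a regular prior or a larger penalty is enough.

\appendix
\section{Proofs}

We use the following textbook facts. If $X$ has values in $[-\ell,\ell]$, then $\EE e^{t(X-\EE X)}\leq e^{\ell^2t^2/2}$, and the mean of $N$ independent copies deviates from $\EE X$ by more than $t$ with probability at most $2e^{-Nt^2/(2\ell^2)}$ \citep{Hoeffding}. The divergence $\KL$ obeys the chain rule and decreases under marginalization. Finally, $2\,\TV^2\leq\KL\leq\chi^2$, where $\chi^2(P,Q):=\int(dP/dQ)^2dQ-1$.

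\subsection{Proof of Proposition \ref{prop:id}}

We first show that, for finitely many distinct $\tau_j$ and complex polynomials $Q_j$,
\begin{equation}\label{eq:indep}
\sum_jQ_j\phi_{\tau_j}=0\ \text{ on }[0,1]^T\quad\Longrightarrow\quad Q_j=0\ \text{ for all }j .
\end{equation}
Suppose not, and discard the zero polynomials. By analyticity the identity holds on $\mathbb C^T$. Avoiding the zeros of finitely many nonzero polynomials, choose $s\in\RR^T$ such that all $Q_j(s)\neq0$ and the pairs $(s'\Sigma_js,s'a_j)$ are distinct. Then
\[
\sum_jQ_j(-\ii ts)\exp\big(t^2s'\Sigma_js/2+t\,s'a_j\big)=0\qquad\text{for all }t\in\RR,
\]
and each $Q_j(-\ii ts)$ is a nonzero polynomial in $t$. As $t\to+\infty$, the term with the lexicographically largest pair dominates all the others, a contradiction.

Take $b:=\min_jw_j^\st/(2\overline K)$. For (ii), put $u_j:=w_j-\wt w_j$, $\eta_j:=\tau_j-\wt\tau_j$ and $\Delta:=\sum_j(|u_j|+|\eta_j|)$, with sums over $j\leq K^\st$. For $r\leq1$, Taylor's formula gives, uniformly on $[0,1]^T$,
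\[
\sum_j\big(w_j\phi_{\tau_j}-\wt w_j\phi_{\wt\tau_j}\big)
=\sum_j\big(u_j\phi_{\tau_j^\st}+D\phi_{\tau_j^\st}[\wt w_j\eta_j]\big)+O(r\Delta),
\]
where $D\phi_\tau[(a,\Sigma)](s)=(\ii s'a-s'\Sigma s/2)\phi_\tau(s)$ for symmetric $\Sigma$. By \eqref{eq:indep}, the sum on the right is an injective linear function of the finite-dimensional vector $(u_j,\wt w_j\eta_j)_j$. Its norm is therefore at least a constant times $b\Delta$. Fixing $r$ small enough proves (ii).

If (i) failed for every $\delta_0$, there would be a sequence of parameters that no relabeling aligns, with $\|\psi_\zeta-\psi_{\zeta^\st}\|_2\to0$. Along a subsequence $K$ is constant and all $(w_l,\tau_l)$ converge. The limit satisfies $\sum_lw_l\phi_{\tau_l}=\psi_{\zeta^\st}$. By \eqref{eq:indep}, its components located at $\tau_j^\st$ have total weight $w_j^\st$, so one of them has weight at least $2b$. Late terms of the subsequence can thus be aligned, a contradiction. \qed

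\subsection{A change of measure}

\begin{lem}\label{lem:change}
Suppose that $\Pi(U)>0$ and $\TV(P_\zeta,P^\st)\leq\eta$ for all $\zeta\in U$. Then, for every measurable set $F$ of pairs $(\zeta,\by)$,
\[
\EE^\st\Pi\big((\zeta,\by)\in F\,\big|\,\by\big)\leq\eta+\frac1{\Pi(U)}\int P_\zeta\big((\zeta,\by)\in F\big)\,\Pi(d\zeta).
\]
In particular, $\EE^\st\Pi(S|\by)\leq\eta+\Pi(S)/\Pi(U)$ for every measurable set $S$ of parameters.
\end{lem}

\begin{proof}
Let $G(\by)\in[0,1]$ be the posterior probability on the left. For $\zeta\in U$ we have $\EE^\st G\leq\eta+\EE_\zeta G$. Averaging over $U$ gives $\EE^\st G\leq\eta+\Pi(U)^{-1}\int\EE_\zeta G\,\Pi(d\zeta)$, with the integral extended to all $\zeta$. By iterated expectations, this integral is the probability of $F$ under the joint law of $(\zeta,\by)$.
\end{proof}

To find a suitable $U$, let $\zeta$ and $\wt\zeta$ have the same $K$, with $\beta$ in a bounded set and the $\wt w_j$ bounded away from zero. We claim that
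\begin{equation}\label{eq:TV}
\TV(P_\zeta,P_{\wt\zeta})^2\lesssim N\big(|\gamma-\wt\gamma|^2+\|\bz(\beta-\wt\beta)\|_N^2+|\btheta-\wt\btheta|^2+|\bw-\wt\bw|^2\big).
\end{equation}
It suffices to bound $\KL(P_\zeta\|P_{\wt\zeta})$ when the group labels are observed as well. In the chain rule, each label contributes at most $\sum_j(w_j-\wt w_j)^2/\wt w_j$. Given label $j$ and the past, $y_{i,t}$ is normal with variance in $[\underline\sigma^2,\overline\sigma^2]$ under both parameters. It contributes at most a constant times
\[
(\gamma-\wt\gamma)^2y_{i,t-1}^2+\big((\beta-\wt\beta)'z_{i,t-h}\big)^2+|\theta_j-\wt\theta_j|^2 .
\]
Since $\EE_\zeta y_{i,t-1}^2\lesssim1+|x_i|^2$, summing and using \eqref{eq:design} gives \eqref{eq:TV}.

Now let $\epsilon_N:=1/(\sqrt N\log N)$, $H_N:=\{u\in\RR^p:|u|\leq1,\ \|\bz u\|_N\leq\epsilon_N\}$ and
\[
U_N:=\big\{K=K^\st,\ \max(|\gamma-\gamma^\st|,|\btheta-\btheta^\st|,|\bw-\bw^\st|)\leq\epsilon_N,\ \beta-\beta^\st\in H_N\big\}.
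\]
By \eqref{eq:TV}, Lemma \ref{lem:change} applies to $U_N$ with $\eta=O(1/\log N)$. By \eqref{eq:design}, $U_N$ contains all parameters with $K=K^\st$ within a fixed multiple of $\epsilon_N$ of $\zeta^\st$. Hence
\begin{equation}\label{eq:mass}
\Pi(U_N)\gtrsim\pi_N\epsilon_N^\lambda\gtrsim N^{-c-\lambda/2}(\log N)^{-\lambda}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:est}}

(i) Under $P_\zeta$ we have $\xi_i=\Gamma((\alpha_i-\bar\alpha)\iota+\sigma_i\varepsilon_i)$. Integrating first over $\varepsilon_i$ and then applying Hoeffding's bound to $\alpha_i$ gives $\EE_\zeta e^{s'\xi_i}\leq e^{\nu|s|^2/2}$ for all $s\in\RR^T$, where $\nu$ depends only on $T$ and $\Theta$.

The arrays that are affine functions of $x_i$ form a subspace of $\RR^{NT}$ of dimension $D\leq T(Tp+2)$. Let $q_1,\ldots,q_D$ be an orthonormal basis of it. The subspace contains $\mu(\zeta)$, and $\wh\mu$ is the projection of $\by$ on it, so $N\|\wh\mu-\mu(\zeta)\|_N^2=\sum_l(q_l'\xi)^2$. By independence, $\EE_\zeta e^{tq_l'\xi}\leq e^{\nu t^2/2}$. Chernoff's bound and a union bound give
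\begin{equation}\label{eq:ols}
P_\zeta\big(\|\wh\mu-\mu(\zeta)\|_N>t\big)\leq2De^{-Nt^2/(2D\nu)}.
\end{equation}

Let $R(s):=\EE_N[e^{\ii s'\xi_i}]-\psi_\zeta(s)$. Hoeffding's inequality for the real and imaginary parts gives $P_\zeta(|R(s)|>t)\leq4e^{-Nt^2/4}$. Hence $\EE_\zeta e^{N|R(s)|^2/8}\leq1+\int_1^\infty4u^{-2}du=5$. By Jensen's inequality on $[0,1]^T$, also $\EE_\zeta e^{N\|R\|_2^2/8}\leq5$, and so
\begin{equation}\label{eq:ecf}
P_\zeta(\|R\|_2>t)\leq5e^{-Nt^2/8}.
\end{equation}
Since $u\mapsto e^{\ii u}$ is $1$-Lipschitz, $\wh d(\zeta)\leq(1+\sqrt T)\|\wh\mu-\mu(\zeta)\|_N+\|R\|_2$. Thus \eqref{eq:ols} and \eqref{eq:ecf} prove (i).

(ii) We have $d_N(\zeta)\leq\wh d(\zeta^\st)+\wh d(\zeta)$. Lemma \ref{lem:change} with $F=\{\wh d(\zeta)>\delta_N\}$ gives
\[
\EE^\st\Pi(d_N(\zeta)>2\delta_N|\by)\leq P^\st(\wh d(\zeta^\st)>\delta_N)+o(1)+\frac{\kappa_0N^{-\kappa_1M_0^2}}{\Pi(U_N)},
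\]
which tends to zero by (i) and \eqref{eq:mass}. \qed

\subsection{Proof of Theorem \ref{thm:K}}

Summing the geometric bound in Assumption \ref{ass} (ii) gives, for fixed $k\geq K^\st$,
\begin{equation}\label{eq:tail}
\Pi(K>k)\lesssim\pi_NN^{-A(k+1-K^\st)}.
\end{equation}

\emph{Case (a).} The prior mean of a posterior probability is the prior probability, and $\Pi\geq\pi_N\Pi_{K^\st}$. Therefore
\[
\int\EE_\zeta\Pi(K>K^\st|\by)\,\Pi_{K^\st}(d\zeta)\leq\Pi(K>K^\st)/\pi_N\lesssim N^{-A}.
\]
The right side is summable in $N$. By Tonelli's theorem the integrand tends to zero for $\Pi_{K^\st}$-almost every $\zeta$.

\emph{Case (c).} By Lemma \ref{lem:change}, \eqref{eq:mass} and \eqref{eq:tail}, $\EE^\st\Pi(K>K^\st|\by)\leq o(1)+O(N^{-A}\epsilon_N^{-\lambda})\to0$.

\emph{Case (b).} Fix $\overline K\geq K^\st$ with $A(\overline K+1-K^\st)>\lambda/2$. As in case (c), the set $\{K>\overline K\}$ has vanishing expected posterior mass. So does $\{K\leq\overline K,\ |\beta|>(\log N)^2\}$, whose prior mass decays faster than any power of $N$. By Proposition \ref{prop:est} (ii) and Lemma \ref{lem:change}, it remains to prove that $\Pi(S_k)/\Pi(U_N)\to0$ for $K^\st<k\leq\overline K$, where
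\[
S_k:=\{K=k,\ d_N(\zeta)\leq2\delta_N,\ |\beta|\leq(\log N)^2\}.
\]
The prior is invariant under relabeling. By Proposition \ref{prop:id} (i), at the cost of a factor $k!$ we may keep only the aligned points of $S_k$. Split them into $O(1/\delta_N)$ pieces, in each of which $\bar\alpha$ ranges over an interval of length $\delta_N$.

Take two points $\zeta,\wt\zeta$ of one piece that share $\gamma$ and the surplus components $(w_l,\theta_l)_{l>K^\st}$. By \eqref{eq:split}, $|\tau_l-\wt\tau_l|\lesssim\delta_N$ for $l>K^\st$. Also $\|\psi_\zeta-\psi_{\wt\zeta}\|_2\leq4\delta_N$. The right side of Proposition \ref{prop:id} (ii) is thus $O(\delta_N)$. Reading off the first entries of $a_j$ and $\Sigma_j$, we get
\[
|w_j-\wt w_j|+|\theta_j-\wt\theta_j|\lesssim\delta_N\qquad\text{for }j\leq K^\st .
\]
Similarly, \eqref{eq:split} and $\|\mu(\zeta)-\mu(\wt\zeta)\|_N\leq4\delta_N$ give $\|\bz(\beta-\wt\beta)\|_N\lesssim\delta_N\lesssim(\log N)^2\epsilon_N$. Since $|\beta-\wt\beta|\leq2(\log N)^2$, it follows that $\beta-\wt\beta\in C(\log N)^2H_N$ for a constant $C$.

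Given $\gamma$ and the surplus components, the free coordinates are $K^\st-1$ weights, $2K^\st$ coordinates of atoms, and $\beta$. We have shown that a piece confines them to a set of volume $O(\delta_N^{3K^\st-1}(\log N)^{2p}\vol(H_N))$. Their conditional density is bounded at aligned points. Indeed, $(w_j)_{j\leq K^\st}$ is conditionally a Dirichlet vector multiplied by $1-\sum_{l>K^\st}w_l$, and at such points this factor and all $w_j$, $j\leq K^\st$, are at least $b$. Integrating, and summing over the pieces,
\[
\Pi(S_k)\lesssim\pi_NN^{-A}\,\delta_N^{3K^\st-2}(\log N)^{2p}\,\vol(H_N).
\]
Regularity also gives $\Pi(U_N)\gtrsim\pi_N\epsilon_N^{3K^\st}\vol(H_N)$, because $(\gamma,\btheta,\bw)$ has at most $3K^\st$ free coordinates when $K=K^\st$. The ratio is at most $N^{1-A}(\log N)^{O(1)}$, which tends to zero. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

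Let $K\leq K^\st$ and $d_N(\zeta)\leq2\delta_N$. Apply Proposition \ref{prop:id} with $\overline K=K^\st$ and $\wt\zeta=\zeta^\st$. For large $N$ it gives $K=K^\st$ and, after relabeling,
\begin{equation}\label{eq:match}
\sum_j\big(|w_j-w_j^\st|+|\tau_j-\tau_j^\st|\big)\lesssim\delta_N .
\end{equation}
Moving a unit of mass from atom $j$ of $\mfm_i$ to atom $l$ of $\mfm_i^\st$ costs at most $|\mu_i(\zeta)-\mu_i(\zeta^\st)|+|\tau_j-\tau_l^\st|$, and the second term is bounded. Send mass $\min(w_j,w_j^\st)$ from $j$ to $j$, and move the remaining $O(\delta_N)$ of mass arbitrarily. Averaging over $i$,
\[
\overline W_N(\zeta)\leq\|\mu(\zeta)-\mu(\zeta^\st)\|_N+O(\delta_N)\lesssim\delta_N .
\]
Proposition \ref{prop:est} (ii) now gives \eqref{eq:main1}, and together with Theorem \ref{thm:K} it gives \eqref{eq:main2}.

For the corollary, $\gamma$ is the ratio of the $(2,1)$ and $(1,1)$ entries of $\Sigma_1$, so $|\gamma-\gamma^\st|\lesssim\delta_N$ by \eqref{eq:match}. The first coordinate of $\mu_i$ and \eqref{eq:design} then show that the array $(\beta-\beta^\st)'z_{i,1-h}+\bar\alpha-\bar\alpha^\st$ has $\|\cdot\|_N$-norm $O(\delta_N)$. Its sample variance yields $|\beta-\beta^\st|\lesssim\delta_N$, and its sample mean then yields $|\bar\alpha-\bar\alpha^\st|\lesssim\delta_N$. The bounds for the atoms and weights follow from \eqref{eq:match}. \qed

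\subsection{Proof of Proposition \ref{prop:counter}}

Fix an integer $m>3A+2p+12$ and let $\omega_n:=2^{-m^n}$, so that $\omega_{n+1}=\omega_n^m$. Let $\Pi(K=k)\propto(N^{-A}/2)^{k-1}$, which has mean at most $2$. Given $K$, draw independently a standard normal $\beta$, uniform $\gamma$, $\bw$ and $\theta_{j,\alpha}$, and variances $\theta_{j,\sigma^2}$ with density
\[
g(1+s)\propto|s|^m+\sum_{n\geq1}\mathbf 1\{\omega_n/2\leq|s|\leq2\omega_n\},\qquad|s|\leq1/2 .
\]
The sets in the sum are disjoint, so $g$ is bounded. The term $|s|^m$ gives mass $\gtrsim\epsilon^{m+1}$ to every subinterval of length $\epsilon$. Hence Assumption \ref{ass} holds at every possible true value.

Write $\omega:=\omega_n$, take $N:=\omega^{-3}$, and let $n\to\infty$. Let $\wt\zeta$ have $\gamma=0$, $\beta=0$ and the two atoms $(0,1\pm\omega)$ with equal weights. If $f_s$ is the density of $\mathcal N(0,(1+s)I_T)$, a Gaussian integral gives $\int f_sf_t/f_0=(1-st)^{-T/2}$. Thus
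\[
\chi^2\big(\tfrac12f_\omega+\tfrac12f_{-\omega},f_0\big)=\tfrac12(1-\omega^2)^{-T/2}+\tfrac12(1+\omega^2)^{-T/2}-1=O(\omega^4),
\]
and $\KL(P_{\wt\zeta}\|P^\st)\lesssim N\omega^4=\omega$. Together with \eqref{eq:TV}, this shows that $\TV(P_\zeta,P^\st)\lesssim\sqrt\omega$ on $U:=\{K=2,\ |\zeta-\wt\zeta|\leq\omega^2\}$. The density of $\Pi_2$, in its $p+6$ free coordinates, is bounded below on $U$ uniformly in $n$. Therefore
\[
\Pi(U)\gtrsim N^{-A}\omega^{2(p+6)}=\omega^{3A+2p+12}.
\]

Let $S$ be the set on which $|\theta_{j,\sigma^2}-1|<\omega/2$ for some $j$. A union bound gives $\Pi(S)\lesssim\omega^{m+1}+\omega_{n+1}\lesssim\omega^m$. By Lemma \ref{lem:change} and the choice of $m$, $\EE^\st\Pi(S|\by)\to0$. Each $\mfm_i^\st$ is a point mass with variance coordinate $1$, so $\overline W_N(\zeta)\geq\omega/2=N^{-1/3}/2$ outside $S$. This proves the first claim. The second follows from the first and \eqref{eq:main1}. \qed

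\end{document}
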